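# Beyond Isotropy: Two Covariates Bound the Conditional Shift under Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Egami and Rothenhäusler (2024) found in multi-site replication data that standardized covariate shift tends to bound the unobserved conditional shift. Their explanation is an asymptotic model that perturbs all functions of a participant's traits equally strongly. We ask what remains of the bound without this isotropy.

We assume that observed and unobserved traits form an infinite sequence that is i.i.d. in the source given background variables. We also assume that the target overlaps with the source and that its law is invariant under relabeling the traits. The shift may be large, and target units may be dependent. We prove that the largest standardized mean squared conditional shift, over all outcomes, equals the largest such shift among functions of two covariates and the background variables.

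Our main theorem concerns tails. For categorical traits, the conditional shift of every bounded outcome is sub-exponential. Its scale is at most a universal constant times the outcome bound times the scale of two explicit statistics of two covariates. One covariate does not suffice, and the exponential form of the tail cannot be improved. For categorical traits and a known source distribution, we also obtain finite-sample prediction intervals for the target effect.

## 1 Introduction

The conclusions of an experiment are often needed in a population other than the one studied. Reweighting corrects for differences in recorded covariates. It leaves a remainder, the conditional shift, which is caused by unrecorded variables and cannot be measured without target outcomes.

Jin, Egami and Rothenhäusler (2024), henceforth JER, proposed to read the size of this remainder off the covariates. Across 680 replication studies, the standardized conditional shift was usually smaller than the standardized shift in covariate means. They interpreted this through the random shift model of Jeong and Rothenhäusler (2022).

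That model is isotropic: the standardized shift of every function of the traits has the same variance. Isotropy makes any covariate a benchmark for any outcome, so it comes close to assuming the phenomenon to be explained. Without it there is a real difficulty. An outcome may depend on thousands of hidden traits through interactions of any order. Even if each hidden trait shifts like an observed one, their combination might shift far more.

### 1.1 This work: the predictive role of two covariates

We replace isotropy by the assumption that the shift does not distinguish recorded traits from unrecorded ones (Assumption 1). Under that assumption, higher-order interactions cannot hide more shift than two covariates reveal.

1. **Variance (Theorem 1).** For any trait space, the worst standardized mean squared shift over all outcomes equals the worst over functions of two covariates and the background variables.
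2. **Tails (Theorem 2, the main result).** For categorical traits and bounded outcomes, the conditional shift has exponential tails. Their scale is set by the imbalance of one covariate and the excess agreement between two. The constant does not depend on the cohort size, the number of hidden traits, or the dependence between participants.
3. **Sharpness (Section 2.3 and Proposition 3).** Marginal covariate shifts can vanish while the conditional shift does not. Tails lighter than exponential are impossible in general.
4. **Inference (Theorems 4 and 5).** From $L$ categorical covariates we construct finite-sample prediction intervals. Their length contains a term of order $L^{-1/2}$, which no valid procedure can avoid.

### 1.2 Scope of the paper

The results are theoretical, and exchangeability is a substantive assumption. It fails if a site deliberately recruits on a hidden effect modifier. Deliberate recruitment on recorded background variables is allowed.

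We treat the source distribution as known, which corresponds to a large source study. The constant in Theorem 1 is exact. The constant in Theorem 2 is explicit but too large for numerical use.

### 1.3 Related work

**Random distribution shift.** Jeong and Rothenhäusler (2022, 2024) developed isotropic shift models and calibrated inference under them. Jin and Rothenhäusler (2026) add a deterministic covariate shift, and Zhang and Rothenhäusler (2026) treat prediction from summaries. In these works one inflation factor applies to all functions, and inference is justified asymptotically. Here different functions can shift by different orders of magnitude.

**Benchmarking in sensitivity analysis.** The view of observed covariates as a random selection from a larger set is due to Altonji, Elder and Taber (2005). Oster (2019) and Cinelli and Hazlett (2020) benchmark omitted variables in linear regression. Diegert, Masten and Poirier (2025) compare such benchmarks under covariate sampling. We use the same exchangeability idea, with nonlinear outcomes and without asymptotics.

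**Reduction to degree two.** Witsenhausen (1975) showed that one coordinate determines the maximal correlation of an i.i.d. sequence of pairs. Theorem 1 concerns mixtures of such sequences. Its scalar case parallels the moment representation of Sarmanov and Bratoeva (1967), and its operator content is closely related to tensor norm inequalities of Pisier (1996). Caputo, Quattropani and Sau (2026) prove a degree-two reduction for spectral gaps of exchange models. These are second-moment statements and do not give Theorem 2.

**Proof techniques.** We use the representation of a chi-square divergence by two independent copies (Ingster and Suslina, 2003). Our comparison of two sampling rates was suggested by an inequality of Talagrand (1995). Han and Niles-Weed (2024) also obtain dimension-free bounds from doubly centered expansions, for permutation mixtures. The new ingredient is an inequality for random double covers (Lemma A.1).

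## 2 Motivating Mechanisms and Methodological Problem

### 2.1 Motivating Mechanisms

A site may recruit through classrooms, households or referrals, so that its participants resemble each other. It may also draw on several subpopulations, each of which leans its own way on each trait. The analyst usually observes neither the groups nor their leanings. Such mechanisms need not favor recorded or unrecorded traits, yet they are rarely isotropic.

### 2.2 Notation and Setup

A person has recorded background variables $W$ and traits $Z=(Z_1,Z_2,\dots)$, each in a standard Borel space $\mathcal Z$. The covariates $X=(Z_1,\dots,Z_L)$, with $L\ge2$, are recorded. The remaining traits $U=(U_1,U_2,\dots)$ are not. A trait may itself be a vector with dependent components of different kinds.

The target is a cohort of $n$ people with fixed, arbitrary backgrounds $w_1,\dots,w_n$. Their traits form a random array $(Z_{ij})$, with one row $Z_i$ per person and one column per trait.

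**Assumption 1.**

- (i) *Source.* Under the source distribution $P$, given $W=w$, the traits are i.i.d. with law $p_w$.
- (ii) *Exchangeability.* The law of the target array is invariant under finite permutations of its columns.
- (iii) *Overlap.* The law of each row $Z_i$ is absolutely continuous with respect to $p_{w_i}^{\otimes\mathbb N}$.

By de Finetti's theorem, the columns are i.i.d. given a random law $\pi$ on $\mathcal Z^n$. By (iii) and the strong law of large numbers, the $i$th marginal of $\pi$ is $p_{w_i}$. We regard $\pi$ as the unknown parameter. **All probabilities, expectations and norms for the target are conditional on $\pi$.** Apart from its marginals, $\pi$ is unrestricted.

Let $\tau(w,z)$ be the expected treatment effect for a person with record $(w,z)$, the same function at both sites. The target effect and its covariate-adjusted prediction are
$$
\theta_Q=\frac1n\sum_i\tau(w_i,Z_i),\qquad
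\theta_{\rm adj}=\frac1n\sum_i E_P[\tau\mid W=w_i,X=X_i].
$$
For a function $\psi$, write
$$
\Delta(\psi)=\frac1n\sum_i\psi(w_i,Z_i),\qquad
\sigma^2(\psi)=\frac1n\sum_iE_P[\psi^2\mid W=w_i].
$$
Call $\psi$ *centered* if $\sigma(\psi)<\infty$ and $E_P[\psi\mid W=w_i]=0$ for all $i$.

The conditional shift is $\theta_Q-\theta_{\rm adj}=\Delta(\psi)$ for the centered residual $\psi=\tau-E_P[\tau\mid W,X]$. Every centered function of $(W,U)$ is the residual of some outcome.

As an example, take $W$ constant and split the cohort into groups of sizes $n_1,n_2,\dots$. Give all members of a group the same traits, drawn from $P$ independently across groups. Then $E\Delta(\psi)^2=\sigma^2(\psi)\sum_g(n_g/n)^2$ for all centered $\psi$. This is a finite-sample analogue of the isotropic model.

### 2.3 Challenge: One Covariate at a Time Is Not Enough

Take $W$ constant, $n$ even, and traits that are fair signs under $P$. Let $s_i=1$ for half the cohort and $s_i=-1$ for the rest. Draw independent fair signs $\zeta_j$. Given these, draw the $Z_{ij}\in\{-1,1\}$ independently with
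$$
E[Z_{ij}\mid\zeta]=\varepsilon s_i\zeta_j,\qquad 0<\varepsilon<1. \tag{1}
$$
This *polarized cohort* satisfies Assumption 1.

The two halves cancel in every covariate mean. JER's measure $t_X^2=L^{-1}\sum_\ell\Delta(X_\ell)^2$ therefore has expectation $(1-\varepsilon^2)/n$. However, $|\Delta(U_1U_2)|\to\varepsilon^2$ in probability. The ratio of conditional shift to covariate shift diverges, although the covariates look at least as balanced as under random sampling.

A product of two covariates detects this shift. The question is whether other cohorts require three covariates, or four, and so on without end.

## 3 The Predictive Role of Two Covariates

### 3.1 Comparing the Variances of Covariate Shift and Conditional Shift

Define the two-covariate shift measure
$$
\delta^2=\sup\big\{E\Delta(f)^2:\ f(W,X_1,X_2)\text{ centered},\ \sigma(f)\le1\big\}.
$$

**Theorem 1 (Variance).** *Under Assumption 1, every centered $\psi$ satisfies*
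$$
E\Delta(\psi)^2\le\delta^2\sigma^2(\psi).
$$
*For each $\pi$, the constant $\delta^2$ is the smallest possible, even among residuals that depend only on $(W,U_1,U_2)$.*

The proof is in Appendix A.1.

To interpret the result, take $W$ constant and fair binary traits, and put $R_{ii'}=E[Z_{i1}Z_{i'1}]$. The shift in a product of $k$ traits has variance $n^{-2}\sum_{i,i'}R_{ii'}^k$.

Isotropy holds exactly when every $R_{ii'}$ is $0$ or $1$, as one sees by comparing $k=2$ with $k=3$. If all $R_{ii'}\ge0$, the variances are nonincreasing in $k$, and $\delta^2=E\,t_X^2$. In that case JER's measure is the right benchmark, and it is typically conservative for nonadditive outcomes.

### 3.2 Main Result: Two Covariates Bound the Tails

Suppose now that $2\le|\mathcal Z|<\infty$ and that $b=1/\min_{i,z}p_{w_i}(z)$ is finite. We call such traits *categorical*.

Let $\nu_w$ be the fraction of the cohort with background $w$, and let $q_w$ be the empirical law of $X_1$ in that stratum. Define the *imbalance* and the *excess agreement* by
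$$
A=\sum_w\nu_w\Big(\sum_z\frac{(q_w(z)-p_w(z))^2}{p_w(z)}\Big)^{1/2},
\qquad
D=\frac1n\sum_i\Big(\frac{1\{X_{i1}=X_{i2}\}}{p_{w_i}(X_{i1})}-1\Big).
$$
For fair signs and constant $W$, these are $A=|\Delta(X_1)|$ and $D=\Delta(X_1X_2)$.

Write $\|Y\|_{\rm e}=\inf\{t>0:Ee^{|Y|/t}\le2\}$ for the sub-exponential norm, and set
$$
K=\max\{\|A\|_{\rm e},\|D\|_{\rm e}\}.
$$
The additive part of a centered function is $\psi_{\rm add}=\sum_jE_P[\psi\mid W,Z_j]$.

**Theorem 2 (Tails).** *Suppose that Assumption 1 holds and the traits are categorical. Let $\psi$ be centered with $|\psi|\le B$.*

*(a) For every $s\ge0$ with $Ee^{sD}<2$,*
$$
E\exp\Big(\frac{s\,\Delta(\psi-\psi_{\rm add})}{3840\,B}\Big)\le\frac1{2-Ee^{sD}}. \tag{2}
$$

*(b) With the universal constant $C=7682$, for all $x>0$,*
$$
\Pr\big(|\Delta(\psi)|>CBKx\big)\le4e^{-x}. \tag{3}
$$

*(c) If the $w_i$ take $k$ distinct values, then for every $\pi$,*
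$$
\frac{K}{k\,b^{3/2}}\ \le\ \sup_{\psi}\|\Delta(\psi)\|_{\rm e}\ \le\ 2CK,
$$
*where the supremum is over residuals bounded by one.*

Theorem 1 alone bounds the conditional shift at error level $\alpha$ by a multiple of $\alpha^{-1/2}$. Theorem 2 gives a multiple of $\log(1/\alpha)$. For fixed $k$ and $b$, part (c) shows that $K$ is the correct sub-exponential scale for each individual shift mechanism. Inequality (2) carries no price for the number of strata, so it applies even if every person has a different outcome function.

**Why two covariates control all interactions.** Draw a Poisson sample of people from the cohort, with mean size $s$. Compare the joint law of one trait across the sampled people with the law under independence. The expected chi-square divergence between the two is exactly $Ee^{sD}-1$. Two covariates therefore reveal how many people can be sampled before their dependence becomes detectable in a single trait.

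Over many traits, this divergence grows without bound. We show, however, that products of outcomes with no additive part have bounded expectation, whatever the number of traits. A change of sampling rate then transfers the bound from the sample to the cohort. Appendices A.2 and A.3 give the proof.

Even if the two statistics are essentially constant in magnitude, the conditional shift need not have Gaussian tails.

**Proposition 3.** *In the polarized cohort (1), as $n\to\infty$, we have $(A,|D|)\to(0,\varepsilon^2)$ in probability and $K\to\varepsilon^2/\log2$. There are residuals $\psi_d$ with $|\psi_d|\le1$ such that*
$$
\Delta(\psi_d)/\varepsilon^2\ \Rightarrow\ e^{-1}GG'
$$
*as $d\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. Here $G,G'$ are independent standard normal variables. Hence (3) cannot hold, for any universal $C$, with a tail that decays faster than exponentially.*

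## 4 Effect Generalization from Pairs of Covariates

### 4.1 Constructing Prediction Intervals

The $H=\lfloor L/2\rfloor$ disjoint pairs of covariates are independent replicates of the shift. Define
$$
\hat\delta^2=\sup_f\frac1H\sum_{\ell=1}^H\Delta\big(f(W,X_{2\ell-1},X_{2\ell})\big)^2,
$$
where $f$ ranges over centered functions with $\sigma(f)\le1$. For categorical traits, this is the largest eigenvalue of a finite matrix.

Let $\bar\sigma$ be an upper bound on $\sigma(\psi)$ for the residual $\psi$. A randomized source experiment provides one. If $\phi$ is its inverse-probability-weighted outcome, then $\tau=E_P[\phi\mid W,Z]$. One may therefore take $\bar\sigma^2=\sum_w\nu_wE_P[\operatorname{Var}_P(\phi\mid W,X)\mid W=w]$.

**Theorem 4.** *Under Assumption 1 with categorical traits, for every $n$, $L\ge2$ and $\alpha\in(0,1)$, the interval*
$$
\theta_{\rm adj}\ \pm\ \bar\sigma\sqrt{\frac2\alpha}\Big(\hat\delta+b\sqrt{\frac{2\log(2/\alpha)}H}\Big)
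$$
*contains $\theta_Q$ with probability at least $1-\alpha$. Moreover, $E\hat\delta^2\le k|\mathcal Z|^2\delta^2$.*

For fixed $\alpha$, $k$ and $b$, the expected length is thus $O\big(\bar\sigma(\delta+L^{-1/2})\big)$. No target outcomes or auxiliary experiments are used.

### 4.2 The Cost of Having Few Covariates

A small fraction of traits may shift strongly, and $L$ covariates may miss all of them. Any valid interval must allow for this.

**Theorem 5.** *Take $W$ constant and fair binary traits. For each $L$ and all sufficiently large $n$, there is an outcome with $|\tau|\le1$ that has the following property. Suppose an interval computed from $P$, $\tau$ and the target covariates has coverage at least $1-\alpha$ for every $\pi$. Then, when the cohort is an i.i.d. sample from $P$, its length exceeds $1/(2\sqrt L)$ with probability at least $1-7\alpha$.*

## 5 Discussion

Under Assumption 1, the predictive role of covariate shift does not depend on isotropy. It does require looking at covariates in pairs. A balance table of marginal differences can miss a shift entirely, whereas pairs determine the worst-case variance and, for categorical traits and bounded outcomes, the sub-exponential scale.

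The infinite sequence of traits cannot simply be dropped. Suppose there are exactly $d>L$ fair binary traits, and participants are sampled from $P$ conditional on a common random value of their product. Then any $d-1$ traits are unshifted, while the product shifts maximally.

We leave open quantitative versions for finitely many traits, a tail bound for continuous traits, and a practical constant in Theorem 2.

## A Technical details and proofs

### A.1 Proof of Theorem 1

Let $\bar P$ be the law of the record of a uniformly chosen cohort member. Define a Markov step from $(w,z)$ as follows:

1. Choose $i$ uniformly among people with $w_i=w$, and choose $i'$ uniformly from the cohort.
2. Draw each $z'_j$ independently from the law of $Z_{i'1}$ given $Z_{i1}=z_j$.
3. Move to $(w_{i'},z')$.

Started from $\bar P$, two consecutive states are distributed as the records of two independently chosen members. Hence $\bar P$ is stationary, and the transition operator $M$ on $L^2(\bar P)$ satisfies
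$$
\langle f,Mg\rangle=E[\Delta(f)\Delta(g)].
$$
In particular, $M$ is self-adjoint and positive semidefinite.

Let $(W^t,Z^t)$ be the stationary chain. Given all labels chosen in the first $t\ge1$ steps, the pairs $(Z^0_j,Z^t_j)$ are i.i.d. over $j$, with marginals $p_{W^0}$ and $p_{W^t}$.

For finite nonempty $J$, let $\mathcal H_J$ be the closed span of the products
$$
f=\prod_{j\in J}f_j(w,z_j),\qquad |f_j|\le1,\qquad \int f_j(w,\cdot)\,dp_w=0. \tag{4}
$$
Let $\mathcal H_\emptyset$ consist of the functions of $w$. These spaces form an orthogonal decomposition of $L^2(\bar P)$.

Each space is preserved by $M$. Indeed, a coordinate belonging to exactly one of $J,J'$ contributes a zero factor to $\langle f,Mg\rangle$ for products $f\in\mathcal H_J$ and $g\in\mathcal H_{J'}$. By the definition of $\delta$ and symmetry, $M$ has norm at most $\delta^2$ on $\mathcal H_J$ when $|J|\in\{1,2\}$.

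Now take $f$ as in (4), with distinct $a,a'\in J$. Let $r_j\in[-1,1]$ be the conditional expectation of $f_j(W^0,Z_1^0)f_j(W^t,Z_1^t)$ given the labels. Then
$$
\langle f,M^tf\rangle=E\prod_{j\in J}r_j\le\tfrac12\big(Er_a^2+Er_{a'}^2\big).
$$
Put $g_a=f_a(w,z_1)f_a(w,z_2)\in\mathcal H_{\{1,2\}}$. Then $Er_a^2=\langle g_a,M^tg_a\rangle\le\delta^{2t}$, and likewise for $a'$.

Thus $\langle f,M^tf\rangle\le\delta^{2t}$ for all $t$, so the spectral measure of $f$ is supported in $[0,\delta^2]$. Vectors with this support property form a closed subspace, which therefore contains all centered functions. This proves the inequality.

Replacing $(X_1,X_2)$ by $(U_1,U_2)$ in the definition of $\delta$ proves sharpness. ∎

### A.2 Two combinatorial inequalities

**Lemma A.1 (Double covers).** *Let $Y_1,\dots,Y_v$ be independent random subsets of a finite set. Let $q_m(V)$ be the probability that their union is $V$, every point of $V$ lies in at least two of them, and $\sum_l|Y_l|=m$. Then*
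$$
\sum_V\sqrt{q_m(V)}\le8^{m/2}.
$$

By homogeneity, if the laws of the $Y_l$ are replaced by measures of masses $\mu_l$, the bound is multiplied by $(\prod_l\mu_l)^{1/2}$.

*Proof.* **Step 1: an inequality on a binary tree.** Attach distinct infinite binary strings $\omega_1,\dots,\omega_v$ to the sets. Choose $T\ge1$ so that the first $T$ bits distinguish the strings. Give each point of each $Y_l$ an independent mark, equal to $t\in\{0,1,\dots\}$ with probability $2^{-t-1}$.

For a binary word $\eta$ of length $t\ge1$, let $M_\eta$ be the set of points that have mark $t$ in some $Y_l$ whose string begins with $\eta$.

For a word $\eta$ of length at most $T$, consider families of sets $c=(c_\xi)$, indexed by the words $\xi$ of length less than $T$ that begin with $\eta$. Let $F_\eta(c)$ be the event that $M_{\xi0}=M_{\xi1}=c_\xi$ for all these $\xi$. We claim that
$$
\sum_c\sqrt{\Pr(F_\eta(c))}\le1. \tag{5}
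$$
If $\eta$ has length $T$, the family is empty and the sum is one.

Otherwise write $c=(c_\eta,c^0,c^1)$, where $c^0$ and $c^1$ are the families for $\eta0$ and $\eta1$. These two words involve disjoint groups of sets, so
$$
\Pr(F_\eta(c))=\Pr\big(F_{\eta0}(c^0),\,M_{\eta0}=c_\eta\big)\,\Pr\big(F_{\eta1}(c^1),\,M_{\eta1}=c_\eta\big).
$$
By Cauchy–Schwarz,
$$
\sum_{c_\eta}\sqrt{\Pr(F_\eta(c))}\le\sqrt{\Pr(F_{\eta0}(c^0))\Pr(F_{\eta1}(c^1))}.
$$
Summing over $c^0$ and $c^1$ proves (5) by backward induction.

Let $Q_\omega(V)$ be the sum of $\Pr(F_\emptyset(c))$ over families $c$ whose union is $V$. Since the square root is subadditive, (5) gives
$$
\sum_V\sqrt{Q_\omega(V)}\le1. \tag{6}
$$

**Step 2: marking a double cover.** Fix $V$ with $q_m(V)>0$, and let $\mathcal E$ be the event defining $q_m(V)$. On $\mathcal E$, for each $a\in V$, take the first two sets containing $a$. Let $\lambda(a)$ be the first position at which their strings differ, and put $\Lambda=\sum_{a\in V}\lambda(a)$.

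Consider the marking that gives $a$ the mark $\lambda(a)$ in these two sets and the mark $0$ in all others. Under it, both $M_{\xi0}$ and $M_{\xi1}$ equal the set of points whose two strings have longest common prefix $\xi$. Thus $F_\emptyset(c)$ holds for a family with union $V$.

Given the sets, this marking has probability $2^{-m}4^{-\Lambda}$. By Cauchy–Schwarz,
$$
\sqrt{Q_\omega(V)}\ge2^{-m/2}\sqrt{E[1_{\mathcal E}4^{-\Lambda}]}\ge2^{-m/2}\,\frac{E[1_{\mathcal E}2^{-\Lambda}]}{\sqrt{q_m(V)}}. \tag{7}
$$

**Step 3: random strings.** Choose all bits of all strings independently and uniformly. For fixed sets, each $\lambda(a)$ has mean $2$. Jensen's inequality and $|V|\le m/2$ give
$$
E_\omega2^{-\Lambda}\ge4^{-|V|}\ge2^{-m}.
$$
Averaging (7) therefore yields $E_\omega\sqrt{Q_\omega(V)}\ge8^{-m/2}\sqrt{q_m(V)}$. Sum over $V$ and apply (6). ∎

Write $|x|$ for the number of nonzero entries of an index vector $x$.

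**Lemma A.2 (Rows and columns).** *Let $u_1,\dots,u_N:\{0,\dots,r\}^d\to\mathbb R$ and $g:\{0,\dots,r\}^N\to\mathbb R$. Suppose each function equals one at the zero vector and vanishes on vectors with exactly one nonzero entry. Suppose also that*
$$
\sum_{x\ne0}u_l(x)^2\le1\ \text{ for all }l,\qquad
\beta^2:=\sum_{y\ne0}256^{|y|}g(y)^2\le1.
$$
*Then, summing over matrices $\Gamma\in\{0,\dots,r\}^{N\times d}$,*
$$
\Big|\sum_\Gamma\prod_{l=1}^Nu_l(\Gamma_{l\cdot})\prod_{j=1}^dg(\Gamma_{\cdot j})-1\Big|\le\frac{\beta^2}4.
$$

*Proof.* The zero matrix contributes one. Among the other matrices, keep only those with at least two nonzero entries in every nonzero row and column, since the rest contribute zero.

Group these matrices by their set $I$ of nonzero rows, their set $J$ of nonzero columns, and their number $m$ of nonzero entries. Necessarily $2\le|J|\le m/2$. With sums over one group, put
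$$
\mathsf R_m(I,J)=\sum_\Gamma\prod_{l\in I}u_l(\Gamma_{l\cdot})^2,\qquad
\mathsf C_{m,|J|}(I)=\sum_\Gamma\prod_{j\in J}256^{|\Gamma_{\cdot j}|}g(\Gamma_{\cdot j})^2.
$$
The second sum depends on $J$ only through its size, because all columns use the same function $g$. By Cauchy–Schwarz, the group contributes at most $16^{-m}\sqrt{\mathsf R_m(I,J)\,\mathsf C_{m,|J|}(I)}$ in absolute value.

The supports of the rows in $I$ cover each point of $J$ at least twice. Apply Lemma A.1 to the measures on supports induced by $u_l(x)^21\{x\ne0\}$, $l\in I$. For every $I$, this gives
$$
\sum_J\sqrt{\mathsf R_m(I,J)}\le8^{m/2}.
$$
The same argument for $c$ columns gives $\sum_I\sqrt{\mathsf C_{m,c}(I)}\le8^{m/2}\beta^c$.

Sum first over $J$ of size $c$, and then over $I$. The total is at most
$$
\sum_{m\ge4}\ \sum_{2\le c\le m/2}2^{-m}\beta^c\le\beta^2\sum_{m\ge4}\Big(\frac m2-1\Big)2^{-m}=\frac3{16}\beta^2.\qquad∎
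$$

### A.3 Proof of Theorem 2

We first treat functions of $W$ and the first $d$ traits.

Write $|\mathcal Z|=r+1$, and choose an orthonormal basis $e^w_0=1,e^w_1,\dots,e^w_r$ of $L^2(p_w)$. Completeness gives
$$
\kappa_w(z,z'):=\sum_{a=1}^re_a^w(z)e_a^w(z')=\frac{1\{z=z'\}}{p_w(z)}-1,
$$
so $D=n^{-1}\sum_i\kappa_{w_i}(Z_{i1},Z_{i2})$.

Expand functions as $h(w,z)=\sum_x\hat h_w(x)\prod_je^w_{x_j}(z_j)$. For $0<\rho\le1$, let $T_\rho$ multiply $\hat h_w(x)$ by $\rho^{|x|}$. This operator averages over resampling each trait independently with probability $1-\rho$. It therefore does not increase the supremum norm.

In Steps 1 to 3, fix $h$ with $|h|\le1$ and $\hat h_w(x)=0$ for $|x|\le1$. Put
$$
f_i=1+(T_\rho h)(w_i,Z_i)\in[0,2].
$$

**Step 1: weakly dependent samples.** Let $S=(i_1,\dots,i_N)$ be a fixed list of cohort members, with repetitions allowed. Define
$$
g_S(y)=\rho^{|y|}E\prod_{l=1}^Ne^{w_{i_l}}_{y_l}(Z_{i_l1}),\qquad
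\beta^2(S)=\sum_{y\ne0}256^{|y|}g_S(y)^2.
$$
The number $\beta^2(S)$ depends on $\pi$ and the multiset $S$, but not on the realized array. Adding members to $S$ only adds nonnegative terms to it. Call $S$ *good* if $\beta^2(S)\le1$.

Let $u_l$ be the coefficient function of $1+h(w_{i_l},\cdot)$. Expanding each factor and using that the columns are i.i.d.,
$$
E\prod_lf_{i_l}=\sum_\Gamma\prod_lu_l(\Gamma_{l\cdot})\prod_jg_S(\Gamma_{\cdot j}).
$$
We have $g_S(y)=0$ when $|y|=1$, because $\pi$ has marginals $p_{w_i}$. Parseval's identity gives $\sum_{x\ne0}u_l(x)^2\le1$. Lemma A.2 now shows that
$$
E\prod_lf_{i_l}\le1+\beta^2(S)/4\qquad\text{for good }S. \tag{8}
$$

**Step 2: the probability of a good sample.** Since the first two columns are independent copies,
$$
1+\beta^2(S)=E\prod_l\big(1+256\rho^2\kappa_{w_{i_l}}(Z_{i_l1},Z_{i_l2})\big).
$$
Let $S_t$ contain each person an independent Poisson$(t/n)$ number of times, independently of the array. The Poisson generating function gives
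$$
E\beta^2(S_t)=E\exp(256\rho^2tD)-1.
$$
Take $t=s/(512\rho^2)$ and $\gamma=Ee^{sD}-1$. Then $\gamma=E\beta^2(S_{2t})\in[0,1)$. Monotonicity and Markov's inequality give
$$
E\beta^2(S_t)\le\gamma,\qquad \Pr(S_{2t}\text{ is good})\ge1-\gamma. \tag{9}
$$

**Step 3: changing the sampling rate.** Fix the array. Let $S'$ contain person $i$ a Poisson$(tf_i/n)$ number of times, independently over $i$. Comparing Poisson mass functions gives
$$
E\Big[1\{S_t\text{ good}\}\prod_{i\in S_t}f_i\,\Big|\,Z\Big]=e^{t\Delta(T_\rho h)}\Pr(S'\text{ good}\mid Z),
$$
where the product counts multiplicities.

Since $f_i\le2$, we can couple $S'$ to be contained in $S_{2t}$. A subsample of a good sample is good, so the last probability is at least $1-\gamma$ for every array. Taking expectations and using (8) and (9),
$$
Ee^{t\Delta(T_\rho h)}\le\frac{1+\gamma/4}{1-\gamma}\le(1-\gamma)^{-5/4}.
$$
Jensen's inequality with exponent $4/5$ yields
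$$
E\exp\Big(\frac{s\,\Delta(T_\rho h)}{640\rho^2}\Big)\le\frac1{2-Ee^{sD}}. \tag{10}
$$

**Step 4: removing the additive part.** The function $\psi-\psi_{\rm add}$ need not be bounded uniformly in $d$. We therefore use
$$
h=\frac{\psi-2T_{1/2}\psi}{3B}.
$$
It satisfies $|h|\le1$, and its coefficients vanish for $|x|\le1$.

For $|x|\ge2$ we have $\sum_{a\ge0}2^{a(1-|x|)}(1-2^{1-|x|})=1$. Hence $\psi-\psi_{\rm add}=3B\sum_{a\ge0}2^aT_{2^{-a}}h$, and
$$
\frac{\Delta(\psi-\psi_{\rm add})}{3840B}=\sum_{a\ge0}2^{-a-1}\,\frac{\Delta(T_{2^{-a}}h)}{640\cdot4^{-a}}.
$$
The weights $2^{-a-1}$ sum to one. Convexity and (10) prove (2).

**Step 5: the additive part.** Let $e^w=(e_1^w,\dots,e_r^w)$, and write $E_P[\psi\mid W=w,Z_j=z]=\langle c_j(w),e^w(z)\rangle$. Bessel's inequality gives $\sum_j\|c_j(w)\|^2\le B^2$.

Let $V_j(w)$ be the average of $e^w(Z_{ij})$ over stratum $w$. Then $A=\sum_w\nu_w\|V_1(w)\|$, and
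$$
\Delta(\psi_{\rm add})=\sum_jY_j,\qquad Y_j=\sum_w\nu_w\langle c_j(w),V_j(w)\rangle.
$$
The $Y_j$ are independent with mean zero. Replacing $V_j$ by $V_1$ gives a variable $Y_j'$ with the same law as $Y_j$. By Minkowski's inequality, $\sum_j(Y'_j)^2\le B^2A^2$.

The function $\varphi(u)=(e^u-1-u)/u^2$ is increasing on $\mathbb R$. Thus
$$
Ee^{sY_j/B}\le1+E\big[(sY_j'/B)^2\varphi(sA)\big].
$$
Multiplying over $j$ gives
$$
Ee^{s\Delta(\psi_{\rm add})/B}\le\exp\big(E[e^{sA}-1-sA]\big). \tag{11}
$$

For general $\psi$, apply (2) and (11) to $E_P[\psi\mid W,Z_1,\dots,Z_d]$. These functions and their additive parts converge in $L^2(\bar P)$, so their shifts converge in $L^2$. Fatou's lemma along a subsequence extends both inequalities to $\psi$. This completes (a).

**Step 6: parts (b) and (c).** Take $s=1/(2K)$. Then $Ee^{sD}$ and $Ee^{sA}$ are at most $\sqrt2$, so the right sides of (2) and (11) are below $2$. By convexity, applied to $\psi$ and to $-\psi$,
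$$
E\exp\big(\pm\Delta(\psi)/(CBK)\big)\le2,\qquad C=2\cdot3841.
$$
Hence $E\exp(|\Delta(\psi)|/(CBK))\le4$. Markov's inequality gives (b), and Jensen's inequality gives the upper bound in (c).

For the lower bound, call the supremum $K^*$. The residual $\kappa_W(U_1,U_2)$ is bounded by $b$, and its shift has the law of $D$. Thus $\|D\|_{\rm e}\le bK^*$.

Each residual $1\{W=w\}e^w_a(U_1)$, $1\le a\le r$, is bounded by $\sqrt b$. Its shift has the law of the $a$th coordinate of $\nu_wV_1(w)$. The triangle inequality and $r\le b$ give $\|A\|_{\rm e}\le kr\sqrt b\,K^*\le kb^{3/2}K^*$. ∎

### A.4 Proof of Proposition 3

Given $\zeta$, the law of large numbers gives $A\to0$ and $D\to\varepsilon^2\zeta_1\zeta_2$. Both variables are bounded by one, so $K\to\varepsilon^2/\log2$.

Take
$$
\psi_d=\sin\Big(d^{-1/2}\sum_{j=1}^dU_j\Big)\,\sin\Big(d^{-1/2}\sum_{j=d+1}^{2d}U_j\Big).
$$
By the central limit theorem, the first normalized sums converge jointly over $i$ to $\varepsilon s_iG+\sqrt{1-\varepsilon^2}\,G_i$, with independent standard normal $G,G_1,\dots,G_n$. The second sums converge to an independent copy.

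As $n\to\infty$, the resulting cohort average tends to $e^{-(1-\varepsilon^2)}\sin(\varepsilon G)\sin(\varepsilon G')$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. The final claim follows from
$$
\Pr(|GG'|>x)\ge\Pr(|G|>\sqrt x)^2=e^{-(1+o(1))x}.\qquad∎
$$

### A.5 Proof of Theorem 4

Let $f$ attain the finite-dimensional supremum defining $\delta$. Every pair of trait values has probability at least $b^{-2}$, so $f(w,\cdot)^2\le b^2E_P[f^2\mid W=w]$. Consequently $|\Delta(f)|\le b$.

The variables $Y_\ell=\Delta(f(W,X_{2\ell-1},X_{2\ell}))^2$ are i.i.d. and nonnegative, with mean $\delta^2$ and second moment at most $b^2\delta^2$. Hence, for $t\ge0$,
$$
Ee^{-tY_\ell}\le\exp(-t\delta^2+t^2b^2\delta^2/2).
$$
Put $\eta=b\sqrt{2\log(2/\alpha)/H}$. By Chernoff's bound, with probability at least $1-\alpha/2$,
$$
\hat\delta^2\ge H^{-1}\sum_\ell Y_\ell\ge\delta^2-\delta\eta.
$$
This implies $\delta\le\hat\delta+\eta$.

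By Theorem 1 and Chebyshev's inequality, $|\Delta(\psi)|\le\bar\sigma\delta\sqrt{2/\alpha}$ with probability at least $1-\alpha/2$. A union bound proves coverage.

Finally, $\hat\delta^2$ is the largest eigenvalue of a positive semidefinite matrix of dimension at most $k|\mathcal Z|^2$. In an orthonormal basis, each diagonal entry has expectation at most $\delta^2$. Bounding the eigenvalue by the trace proves the last claim. ∎

### A.6 Proof of Theorem 5

Let $\pi_0$ make all people independent. Under $\pi_1$, a column is *frozen* with probability $\gamma=1/(2L)$, meaning that everyone receives the same fair sign. Otherwise it is drawn from $\pi_0$. Both laws satisfy Assumption 1.

Take $\tau=\operatorname{sign}(U_1+\dots+U_d)$ with $d$ odd. Under $\pi_1$, letting $d\to\infty$ and then $n\to\infty$ gives
$$
\theta_Q\Rightarrow2\Phi\big(G\sqrt{\gamma/(1-\gamma)}\big)-1,
$$
where $\Phi$ is the standard normal distribution function.

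The event $G>1/2$ has probability above $0.3$. On it, the limit exceeds
$$
2\Phi(\sqrt\gamma/2)-1\ge0.37\sqrt\gamma>\frac1{4\sqrt L}.
$$
So, for all large $n$ and a suitable $d$, each of the events $\pm\theta_Q>1/(4\sqrt L)$ has probability at least $0.3$. An interval of length at most $1/(2\sqrt L)$ is disjoint from one of these two half-lines.

The variable $\theta_Q$ is independent of the observed columns. With probability at least $1/2$, none of those columns is frozen, and they then have their $\pi_0$ law. Coverage under $\pi_1$ therefore requires
$$
\alpha\ge\tfrac12\cdot0.3\cdot\Pr\nolimits_{\pi_0}\big(\text{length}\le1/(2\sqrt L)\big).
$$
The last probability is thus at most $7\alpha$. ∎
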